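# Localized Kernels Without Spurious Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terms of an exponential sum
$$\hat\mu(\ell)=\sum_k A_k e^{-i\ell\lambda_k},\qquad |\ell|<n,$$
can be counted by filtering the samples and counting the peaks of the resulting spectrum. Sidelobes must then be discarded, using a threshold and a guess for the separation. We ask how narrow a kernel can be if it never overcounts: for every $k\le K$, any $k$ sources with real amplitudes must produce at most $k$ peaks. We prove that for all $3\le K\le n$ the smallest possible half width is, up to absolute constants,
$$\frac{\sqrt K}{n}\log\frac{2n}{K}.$$
The classical bounds are $1/n$ from below and $1/\sqrt n$ from above. The proof also gives the best order of approximation by even polynomial kernels that diminish variation up to a prescribed order. Under sub-Gaussian noise, we obtain a lower confidence bound for the number of sources that assumes nothing about their amplitudes or separation.

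## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb T$ | $\mathbb R/2\pi\mathbb Z$ |
| $K_0$, $K$ | true number of sources; number for which the kernel is designed |
| $\Phi$, $\sigma$ | kernel; filtered spectrum (2.1) |
| $w(\Phi)$ | half width at half maximum |
| $v(\Phi)$ | $1-\hat\Phi(1)/\hat\Phi(0)$ |
| $S$ | number of sign changes around $\mathbb T$ |
| $W(n,K)$ | $(\sqrt K/n)\log(2n/K)$ |
| $\tau_m$, $a_m$ | determinants of derivatives and their ratios (3.2) |

## 1. Introduction

Mhaskar, Kitimoon and Raj [1] recover a multidimensional exponential sum by restricting it to a few lines and applying a localized trigonometric kernel on each line. They read off the number of components as a number of peaks. This requires a threshold and an estimate of the minimal separation, both of which depend on the unknown signal. In one of their noiseless experiments [1, Section 4.2], a poor choice turns two nearby sources into eleven detections.

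We ask whether the kernel itself can rule out such errors, and how much resolution this costs. Classical window design, for example [2], makes sidelobes small but does not remove them.

The relevant shape-preserving theory begins with Pólya and Schoenberg [3], who proved that convolution with the de la Vallée Poussin kernel $\cos^{2n-2}(x/2)$ never increases the number of sign changes. This kernel creates no spurious peaks, but its width is of order $1/\sqrt n$. The kernels of [1] have width of order $1/n$, as do the optimal nonnegative kernels of Fejér [4].

Kernels that diminish variation only up to a finite order are studied in [5, 6, 7], and circular smoothing that creates no modes is studied in [8]. On the line, Schoenberg and Karlin found particular functions whose powers are totally positive of an order that grows with the exponent; see [9]. We have not found in the literature any estimate, between $1/n$ and $1/\sqrt n$, for the least width of a polynomial kernel of finite order.

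We determine this width for the whole range of parameters. For a bounded number of sources, excluding spurious peaks costs a factor of order $\log n$, and this factor is necessary.

Section 2 describes the model, and Section 3 states the problem and the classical tools. Section 4 contains the theorems, a counting algorithm and the proofs. Section 5 returns to several variables.

## 2. System model

Let $f(\mathbf x)=\sum_{k=1}^{K_0}c_k\exp(-i\langle\mathbf x,\mathbf w_k\rangle)$ on $\mathbb R^q$. The samples $f(\Delta_2+\ell\Delta_1)$ on a line are the moments $\hat\mu(\ell)=\sum_kA_ke^{-i\ell\lambda_k}$ of the measure
$$\mu=\sum_kA_k\delta_{\lambda_k},\qquad \lambda_k=\langle\Delta_1,\mathbf w_k\rangle\in\mathbb T,\qquad A_k=c_ke^{-i\langle\Delta_2,\mathbf w_k\rangle}.$$

A *kernel of order $n$* is an even real trigonometric polynomial $\Phi(x)=\sum_{|\ell|<n}\hat\Phi(\ell)e^{i\ell x}$ with $\Phi(0)=\max|\Phi|=1$. It produces the spectrum
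$$\sigma(x)=\sum_{|\ell|<n}\hat\Phi(\ell)\hat\mu(\ell)e^{i\ell x}=\sum_kA_k\Phi(x-\lambda_k)=(\Phi*\mu)(x).\tag{2.1}$$
A *peak* is a strict local maximum of $|\sigma|$ on $\mathbb T$. The *half width* $w(\Phi)$ is the least $x\in(0,\pi]$ with $\Phi(x)=1/2$, or $\pi$ if there is no such point.

## 3. Theoretical background

We call $\Phi$ **$K$-faithful** if, for every $k\le K$ and every real measure $\mu$ with $k$ atoms, $\Phi*\mu$ has at most $k$ peaks. The positions and the sizes of the atoms are unrestricted.

**Faithful resolution problem.** *Find the least half width of a $K$-faithful kernel of order $n$.*

For $n\ge2$, the kernels of [1] are not even $1$-faithful. They satisfy $\hat\Phi(1)=\hat\Phi(0)$, so they change sign.

**Constant convention.** All constants are positive and absolute. The values of $c$ and $C$ may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ when both $A\lesssim B$ and $B\lesssim A$.

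### 3.1 Background on total positivity

Let $S(f)$ be the number of sign changes of a real function around $\mathbb T$. It is even, and it cannot increase under pointwise limits. For a finitely supported real measure, $S(\mu)$ counts the sign changes of the amplitudes in cyclic order. We say that $\Phi$ *diminishes variation up to $2k$* if
$$S(\Phi*\mu)\le S(\mu)\quad\text{whenever }S(\mu)\le 2k.$$

We use the following classical facts.

**(B1)** [10] Let $u_1,\dots,u_m$ be linearly independent continuous real functions on an interval. All their combinations have at most $m-1$ sign changes if and only if $\det[u_j(x_i)]$, $x_1<\dots<x_m$, does not take both signs.

**(B2)** [11, Chapter XI] If the Wronskians of $u_1,\dots,u_j$, $1\le j\le m$, have no zeros on an interval, then every nontrivial combination of $u_1,\dots,u_m$ has at most $m-1$ zeros there.

**(B3)** (Sturm; Pólya [12]) Let $f\ne0$ be a real trigonometric polynomial, $t>0$, and $f_t=\sum e^{-t\ell^2}\hat f(\ell)e^{i\ell x}$. Then $f_t$ has at most $S(f)$ zeros on $\mathbb T$, counted with multiplicity. Indeed, $S(f_t)$ is nonincreasing, and a zero of multiplicity $m$ comes from $m$ simple real zeros at slightly earlier times.

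**(B4)** [3] The kernel $\cos^{2n-2}(x/2)$ diminishes variation up to every order.

**(B5)** Andréief's identity states that
$$\frac1{m!}\int\det[f_j(u_i)]\det[g_j(u_i)]\,d\nu^m=\det\Big[\int f_ig_j\,d\nu\Big].\tag{3.1}$$
For smooth $F(s,t)$, put $\tau_0=1$ and $\tau_m=\det[\partial_s^i\partial_t^jF]_{0\le i,j<m}$. Jacobi's determinant identity gives the Toda equation
$$a_m:=\frac{\tau_{m+1}\tau_{m-1}}{\tau_m^2}=\partial_s\partial_t\log|\tau_m|\qquad\text{where }\tau_m\ne0.\tag{3.2}$$
The use of these determinants in total positivity is classical; see [6] and, more recently, [13].

## 4. Main result

### 4.1 Main theorems

**Theorem 4.1.** *Let $3\le K\le n$.*

- (**Existence**) *There is a $K$-faithful kernel of order $n$ with $w(\Phi)\lesssim W(n,K)$.*
- (**Optimality**) *Every $K$-faithful kernel of order $n$ has $w(\Phi)\gtrsim W(n,K)$.*
- (**Localization**) *Every $K$-faithful kernel satisfies*
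$$0\le\Phi(x)\le 2\exp\Big(-\frac{|x|}{9w(\Phi)}\Big),\qquad |x|\le\pi.\tag{4.1}$$

For a nonnegative kernel normalized to have mean one, $v(\Phi)$ is the error in reproducing $\cos x$. It is also, up to constants, the worst uniform error over periodic functions with $|f''|\le1$.

**Theorem 4.2.** *Let $1\le k\le n$. Among kernels of order $n$ that diminish variation up to $2k$,*
$$\inf v(\Phi)\sim\frac{k}{n^2}\log^2\frac{2n}{k}.$$

**Remark 4.1.** Positivity alone allows $v\sim n^{-2}$ [4], whereas the kernel in (B4) has $v=1/n$. Theorem 4.2 describes the whole transition between the two. In particular, controlling just two sign changes already excludes the order $n^{-2}$.

### 4.2 Counting sources in the univariate case

Let $\mu$ have $K_0\ge1$ atoms with complex amplitudes. We observe $\tilde\mu(\ell)=\hat\mu(\ell)+\epsilon_\ell$ for $|\ell|<n$. The $\epsilon_\ell$ are independent and centered, and their real and imaginary parts are sub-Gaussian with parameter $V$.

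**Algorithm 1.** *Input:* the samples, $V$, a level $\delta\in(0,1)$, and a $K$-faithful kernel $\Phi$ with $K\ge3$.

1. Compute $\tilde\sigma$ from (2.1), with $\tilde\mu$ in place of $\hat\mu$.
2. Set $\kappa=C_0V\sqrt{w(\Phi)\log(2n/\delta)}$, where $C_0$ is a sufficiently large absolute constant.
3. For $g_\theta=|\mathrm{Re}(e^{i\theta}\tilde\sigma)|$, let $N_\theta$ be the largest $j\ge0$ for which there are points $x_1<y_1<\dots<x_j<y_j<x_{j+1}=x_1+2\pi$ with
$$g_\theta(y_i)+2\kappa<\min\{g_\theta(x_i),g_\theta(x_{i+1})\},\qquad 1\le i\le j.$$
4. Return $\hat K=\min(K+1,\max_\theta N_\theta)$.

Let $\eta$ be the minimal separation of the atoms ($2\pi$ for a single atom), and put
$$\|\mu\|=\sum_k|A_k|,\qquad \mathfrak m=\max_\theta\min_k|\mathrm{Re}(e^{i\theta}A_k)|.$$
For real amplitudes, $\mathfrak m=\min|A_k|$ and only $\theta=0$ is needed. The algorithm uses none of these three quantities.

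**Theorem 4.3.** *With probability at least $1-\delta$, both statements below hold.*

- (**No overcounting**) $\hat K\le K_0$.
- (**Exact count**) *If $K_0\le K$, $\mathfrak m\ge6\kappa$ and $\eta\ge18\,w(\Phi)\log(16\|\mu\|/\mathfrak m)$, then $\hat K=K_0$.*

One-sided guarantees of this kind are familiar for the modes of a density [8, 14].

### 4.3 Preliminary lemmas

**Lemma 4.1.** *Let $\Phi$ be a real trigonometric polynomial.*

*(a) Suppose that any $2j+1$ distinct translates of $\Phi$ are linearly independent, and that all their real combinations have $S\le2j$. Then $S(\mu)\le2j$ implies $S(\Phi*\mu)\le2j$.*

*(b) If $\Phi$ diminishes variation up to $2K$, then it is $K$-faithful.*

*(c) If $\Phi$ is $K$-faithful and $2j+1\le K$, then every real combination of $2j+1$ translates has $S\le2j$.*

*Proof.* (a) Put $m=2j+1$ and work on $[0,2\pi)$. Fix $y_1<\dots<y_m$. By (B1), $\det[\Phi(x_i-y_l)]$ has one sign for ordered $x$, and it is not identically zero. Its integral over ordered $x$ is a continuous nonvanishing function of $y$, so this sign does not depend on $y$.

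Write $\mu=\sum_{l=1}^mc_l\mu_l$, where the $\mu_l$ are nonzero positive measures with finite, consecutive supports, and some $c_l$ may vanish. By multilinearity, $\det[\Phi*\mu_l(x_i)]$ has one sign and is not identically zero. Now apply (B1) and the fact that $S$ is even.

(b) Let $\mu$ have $k\le K$ atoms. For small $h>0$, the difference $\sigma(\cdot+h)-\sigma$ comes from a measure with consecutive amplitudes $A_1,-A_1,\dots,A_k,-A_k$. This sequence has $2k-S(\mu)$ cyclic sign changes. Dividing by $h$ and letting $h\to0$ gives $S(\sigma')\le2k-S(\mu)$. The number of peaks is therefore
$$\tfrac12S(\sigma\sigma')\le\tfrac12\big(S(\sigma)+S(\sigma')\big)\le k.$$

(c) There is a peak between any two consecutive sign changes, and $S$ is even. ∎

**Lemma 4.2.** *Let $\Phi$ be a $1$-faithful kernel such that every real combination of three translates has $S\le2$. Then (4.1) holds and $v(\Phi)\lesssim w(\Phi)^2$.*

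*Proof.* Put $w=w(\Phi)$. Since $|\Phi|$ has at most one peak, $\Phi$ is nonnegative and nonincreasing on $[0,\pi]$. Both claims are trivial if $2w\ge\pi$. Otherwise, consider the even function
$$g(x)=\Phi(x+w)+\Phi(x-w)-\tfrac94\Phi(x).$$
We have $g(0)<0$, $g(w)=\Phi(2w)-\frac18$ and $g(2w)\ge\frac12-\frac94\Phi(2w)$. Hence $g(w)>0$ or $g(2w)>0$. Since $S(g)\le2$, it follows that $g\ge0$ on $[2w,\pi]$.

On that interval $\Phi(x+w)\le\Phi(x-w)$, so $\Phi(x)\le\frac89\Phi(x-w)$. Iteration gives (4.1). Finally, $\int\Phi\ge w$, while (4.1) gives $\int(1-\cos x)\Phi(x)\,dx\lesssim w^3$. ∎

The next lemma is a periodic version of a known fact about disconjugacy (compare [15]). We include a proof.

**Lemma 4.3.** *Let $U$ be an $m$-dimensional space of smooth real periodic functions whose Wronskian has no zeros. If $S(u)\le m-1$ for all $u\in U$, then each nonzero $u\in U$ has at most $m-1$ zeros on $\mathbb T$, counted with multiplicity.*

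*Proof.* Suppose some nonzero $u$ has $m$ zeros, and place them in an open interval $J$ of length $2\pi$. Let $\mathbf u$ be a row of basis functions. To a multiset in $J$, assign the rows $\mathbf u(x),\dots,\mathbf u^{(i-1)}(x)$ for each point $x$ of multiplicity $i$, in increasing order of $x$. By (B1) and passage to limits, the nonzero determinants of multisets of size $m$ all have the same sign.

Choose a minimal multiset $X$ with dependent rows, so that $|X|\le m$. Since the Wronskian does not vanish, $X$ contains two consecutive distinct points $x<x'$. Deleting one copy of $x$, or one copy of $x'$, gives multisets $X_1$ and $X_2$ whose rows are two bases of the same subspace.

The rows $\mathbf u(z)$, with $z$ in any open interval, span $\mathbb R^m$. We can therefore complete both bases by the same nonempty set $Z$ in two ways. In the first, all of $Z$ lies to the right of $X$. In the second, exactly one point of $Z$ lies in $(x,x')$ and the others lie to the right of $X$.

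If the rows of $Z$ are written last, the ratio of the determinants for $X_1\cup Z$ and $X_2\cup Z$ does not depend on $Z$. Sorting the rows preserves its sign in the first case and reverses it in the second. Both sorted ratios must be positive, which is a contradiction. ∎

### 4.4 Construction of the kernels

**Proposition 4.1.** *For $1\le K\le n$, there is a kernel of order $n$ that diminishes variation up to $2K$ and has $w(\Phi)\lesssim W(n,K)$.*

We apply (3.2) to $F(s,t)=\Phi(s-t)$. Then $\tau_j$ is a function of $x=s-t$ and equals, up to sign, the Wronskian of $\Phi,\dots,\Phi^{(j-1)}$. Moreover,
$$a_0=0,\qquad a_1=-(\log\Phi)'',\qquad a_{j+1}=2a_j-a_{j-1}-(\log a_j)''.\tag{4.2}$$

**Lemma 4.4.** *Let $\Phi$ be a real trigonometric polynomial. If $\tau_1,\dots,\tau_{2K+1}$ have no zeros in $(-\pi,\pi)$, then $\Phi$ diminishes variation up to $2K$.*

*Proof.* Fix an odd $m\le2K+1$. Call an $m$-dimensional space *good* if its nonzero elements have at most $m-1$ zeros on $\mathbb T$, counted with multiplicity.

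By (B2) and parity, all combinations of $\Phi,\dots,\Phi^{(m-1)}$ have $S\le m-1$. Fix $t>0$. By (B3), the space $U_0=\mathrm{span}(\Phi_t,\dots,\Phi_t^{(m-1)})$ is good.

Fix $0\le y_1<\dots<y_m<2\pi$, and put $U_s=\mathrm{span}\{\Phi_t(\cdot-sy_l)\}$ for $0<s\le1$. Its Wronskian $\det[\Phi_t^{(i)}(x-sy_l)]$ has no zeros, because $U_0$ is good. Divided differences in the translation parameter give a basis of $U_s$ that is continuous on $0\le s\le1$.

The set of $s$ for which $U_s$ is good is open by compactness and Hurwitz's theorem. It is closed by Lemma 4.3. Hence $U_1$ is good.

It follows that the translates $\Phi(\cdot-y_l)$ are independent. Letting $t\to0$ shows that their combinations have $S\le m-1$. Lemma 4.1(a) completes the proof. ∎

We next show that (4.2) runs for $r$ steps without vanishing when $a_1$ is nearly constant and at least a constant multiple of $r$. The shrinking discs and weighted bounds are borrowed from proofs of the Cauchy–Kovalevskaya theorem [16].

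**Lemma 4.5.** *Let $r\ge1$ be an integer. Let $a$ be holomorphic in $|z|<1$, with $A=a(0)\ge1600r$ and $|a'|\le A/16$. Let $0<\rho\le1/2$, and let $\tilde a$ be holomorphic in $|z|<\rho$ with $|\tilde a-a|\le(\rho/3)^{2r}$. Then the recursion in (4.2), started from $\tilde a_1=\tilde a$, produces functions $\tilde a_1,\dots,\tilde a_r$ that are holomorphic and nonzero near $0$.*

*Proof.* First start the recursion from $a_1=a$. Put $b_j=a_j/j$, $\phi_j=b_j'/b_j$ and $\rho_j=1-\frac12\sqrt{j/r}$. Summing the recursion twice gives
$$b_m=a-\frac1m\sum_{j=1}^{m-1}(m-j)\phi_j'.\tag{4.3}$$
We prove by induction that, for $j\le r$, the function $b_j$ is holomorphic in $|z|<\rho_j$ and satisfies
$$|b_j(0)-A|\le A/4,\qquad |b_j'(z)|\le\tfrac A8(\rho_j-|z|)^{-1/2}.\tag{4.4}$$
This is clear for $j=1$. Integrating (4.4) gives $|b_j-A|\le A/2$, and so $|\phi_j(z)|\le\frac14(\rho_j-|z|)^{-1/2}$. Cauchy's estimates then give
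$$|\phi_j'(0)|\le2,\qquad|\phi_j''(z)|\le3(\rho_j-|z|)^{-5/2}.$$

Assume (4.4) for $j<m$. By (4.3), $|b_m(0)-A|\le m\le A/4$. Put $t=\rho_m-|z|\in(0,1)$ and $s=1/(4\sqrt{rm})$. Since $\rho_j-\rho_m\ge(m-j)s$,
$$|b_m'(z)|\le\frac A{16}+\frac3m\sum_{i\ge1}\frac{i}{(t+is)^{5/2}}\le\frac A{16}+\frac{6}{ms^2\sqrt t}=\frac A{16}+\frac{96r}{\sqrt t}\le\frac A{8\sqrt t}.$$
This proves (4.4). In particular, $|a_j|\ge jA/2$ for $|z|<1/2$.

Now let $e_j=\sup|\tilde a_j-a_j|$ over $|z|<\rho(1-(j-1)/r)$, with $e_0=0$. If $e_j\le1$, then $|\log(\tilde a_j/a_j)|\le4e_j/(jA)$ on this disc. For $j<r$, Cauchy's estimate and the recursion give
$$e_{j+1}\le2e_j+e_{j-1}+\frac{8r^2}{jA\rho^2}e_j\le\frac{2r}{j\rho^2}\max(e_j,e_{j-1}).$$
Inductively, $e_j\le e_1(2/\rho^2)^r\exp(r)<1$ for all $j\le r$. Hence $\tilde a_j(0)\ne0$. ∎

Our kernel will be a small relative perturbation of a high power of a rational function. For an integer $M\ge2$, put
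$$B(z)=\prod_{j=1}^M(1-e^{-j/M}z),\qquad\Psi(z)=\frac{\cos^{2LM}(z/2)}{B(e^{iz})B(e^{-iz})},\qquad\alpha=-(\log\Psi)''.$$
For $|x|<\pi$, let $d(x)=\min(|x|+1/M,\ \pi-|x|)$. Note that $d(x)<2$.

**Lemma 4.6.** *There is an absolute integer $L$ such that, for $|x|<\pi$ and $|z-x|\le d(x)/10$, the function $\alpha$ is holomorphic at $z$ and*
$$\alpha(x)\sim\frac1{(|x|+1/M)^2}+\frac M{(\pi-|x|)^2},\qquad|\alpha(z)|\lesssim\alpha(x).$$

*Proof.* The product $B(e^{iz})B(e^{-iz})$ is a constant multiple of $\prod_{1\le|j|\le M}\sin\frac{z+ij/M}2$. Also, $(\log\sin(\zeta/2))''=-\zeta^{-2}+O(1)$ for $|\zeta|\le4$, and
$$\sum_{j\in\mathbb Z}(z+ij/M)^{-2}=\frac{\pi^2M^2}{\sinh^2(\pi Mz)}.$$
For $|\mathrm{Re}\,z|<\pi$ and $|\mathrm{Im}\,z|\le1/2$, the terms with $|j|>M$ contribute $O(M)$. Thus
$$\alpha(z)=\frac{LM}{2\cos^2(z/2)}+\pi^2M^2\omega(\pi Mz)+O(M),\qquad\omega(\zeta)=\frac1{\zeta^2}-\frac1{\sinh^2\zeta},$$
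and the error term does not depend on $L$.

On the real line, $\omega(\zeta)\sim(1+|\zeta|)^{-2}$. In the region $|\mathrm{Im}\,\zeta|\le1+|\mathrm{Re}\,\zeta|$, the function $\omega$ is holomorphic and $|\omega(\zeta)|\lesssim(1+|\zeta|)^{-2}$. For $z$ in the stated disc, $\pi Mz$ lies in this region, $1+M|z|\sim1+M|x|$, and $|\cos(z/2)|\sim\pi-|x|$. Choose $L$ so that half of the first term absorbs the error on the real line. ∎

The following approximation lemma uses the near-orthogonality argument familiar from prediction theory [17].

**Lemma 4.7.** *Let $p,N\ge1$ be integers with $\vartheta=(4M)^{p+1}e^{-N/(2M)}\le1/2$. There is a real polynomial $Q$ of degree at most $N$ with $\|1-B^pQ\|_2\le2\vartheta$, in the normalized $L^2$ norm of the unit circle.*

*Proof.* The function $\psi(z)=z^N(B(z)/B(1/z))^p$ is unimodular on the unit circle and holomorphic for $|z|>e^{-1/M}$. On $|z|=\varrho=e^{-1/(2M)}$,
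$$\Big|\frac{B(z)}{B(1/z)}\Big|\le\prod_{j=1}^M\frac{1-\varrho e^{-j/M}}{\varrho-e^{-j/M}}=\prod_{j=1}^M\frac{\sinh\frac{2j+1}{4M}}{\sinh\frac{2j-1}{4M}}\le4M.$$
By Cauchy's estimates, the negative-frequency part of $\psi$ has supremum at most $\varrho^N(4M)^p\sum_{j\ge1}\varrho^j\le\vartheta$ on the unit circle.

Let $H^2$ be the Hardy space, and put $Y=H^2\cap\psi\overline{H^2}$. If $y\in Y$, then $y/B^p\in H^2\cap z^N\overline{H^2}$, so $y/B^p$ is a polynomial of degree at most $N$.

The sums $f+\psi g$, with $f\perp H^2$ and $g\in zH^2$, are dense in $Y^\perp$. The bound on the negative frequencies of $\psi$ gives
$$|\langle1,f+\psi g\rangle|\le\vartheta\|g\|,\qquad\|f+\psi g\|^2\ge\|f\|^2+\|g\|^2-2\vartheta\|f\|\|g\|\ge(1-\vartheta^2)\|g\|^2.$$
Hence $\mathrm{dist}(1,Y)\le2\vartheta$. Replacing the coefficients of the resulting polynomial by their real parts does not increase the error. ∎

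*Proof of Proposition 4.1.* Put $r=2K+1$, $p=L_1r$ and $N=\lceil L_2pM\log M\rceil$. We will choose the absolute integer $L_1$ first and $L_2$ afterwards, both large. Take $Q$ from Lemma 4.7, put $P=1-B^pQ$, and define
$$\Phi(x)=\cos^{2LMp}(x/2)\,|Q(e^{ix})|^2=\Psi(x)^p\,(1-P(e^{ix}))(1-P(e^{-ix})).\tag{4.5}$$
This is an even trigonometric polynomial of degree $O(KM\log M)$. Since $\deg P\le2N$, for $|\mathrm{Im}\,z|\le1/(8M)$ and large $L_2$ we have
$$|P(e^{iz})|\le2\vartheta\sqrt{2N+1}\,e^{N/(4M)}\le M^{-L_2p/8}.\tag{4.6}$$

Fix $|x|<\pi$. Let $h=c_0d(x)$, where $c_0\le1/20$, and put
$$a(z)=ph^2\alpha(x+hz),\qquad\tilde a(z)=-h^2(\log\Phi)''(x+hz).$$
By Lemma 4.6 and Cauchy's estimate, a sufficiently small absolute $c_0$ gives $|a'|\le a(0)/16$ in the unit disc. The same lemma gives $a(0)\gtrsim p$, so $a(0)\ge1600r$ when $L_1$ is large.

Let $\rho=1/(2M)$. For $|z|<\rho$ we have $|hz|\le1/(20M)$. Thus (4.5), (4.6) and Cauchy's estimate give, for large $L_2$,
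$$|\tilde a-a|\le CM^{2-L_2p/8}\le(\rho/3)^{2r}.$$

The recursion in (4.2) is invariant under the rescaling $a_j\mapsto h^2a_j(x+h\,\cdot)$. Since $\Phi(x)>0$, Lemma 4.5 and (3.2) show successively that $\tau_1(x),\dots,\tau_r(x)$ are nonzero. By Lemma 4.4, $\Phi$ diminishes variation up to $2K$.

By Lemma 4.1(b), $\Phi$ has only one peak. Since $\Phi$ is even and vanishes at $\pi$, that peak is at $0$. So $\Phi/\Phi(0)$ is a kernel.

On $|x|\le1/M$ we have $\alpha\gtrsim M^2$. At $x=1/(M\sqrt r)$ this gives $\Psi(x)^p\le e^{-cL_1}\Psi(0)^p$. By (4.6), the half width is at most $1/(M\sqrt r)$ when $L_1$ and $L_2$ are large.

If $n/K$ exceeds an absolute constant, we can choose $M\ge2$ with $M\sim(n/K)/\log(2n/K)$ so that the degree is less than $n$. This gives the required width. Otherwise we use (B4), whose half width is $\lesssim n^{-1/2}\lesssim W(n,K)$. ∎

### 4.5 The lower bound

**Proposition 4.2.** *Let $1\le k\le n$, and let $\Phi$ be a kernel of order $n$. Suppose that for $0\le j\le k$, every real combination of $2j+1$ translates of $\Phi$ has $S\le2j$. Then $v(\Phi)\gtrsim W(n,k)^2$.*

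On the circle, the hypothesis controls only determinants of odd size. We therefore fold the circle onto an interval, where determinants of both parities have a sign. We then show that a small $v$ forces the functions $a_m$ of (3.2) to have large mass near the diagonal, while the degree bounds that mass from above.

*Proof.* The case $j=0$ gives $\Phi\ge0$. Put $h_\ell=\hat\Phi(\ell)/\hat\Phi(0)$, so that $v=1-h_1>0$. Since $W(n,k)^2\lesssim1/k$, we may assume $kv\le1/24$.

**Step 1: folding.** Let $T_\ell$ be the Chebyshev polynomials, and let $d\nu=du/(\pi\sqrt{1-u^2})$ on $[-1,1]$. Define
$$G(u,t)=1+2\sum_{\ell\ge1}h_\ell T_\ell(u)T_\ell(t),\qquad\text{so that}\qquad G(\cos x,\cos y)=\frac{\Phi(x-y)+\Phi(x+y)}{2\hat\Phi(0)}.$$
The operator $\mathcal Gf(t)=\int G(u,t)f(u)\,d\nu(u)$ multiplies $T_\ell$ by $h_\ell$. Hence, for $\ell\ge2$,
$$\mathcal G(u^\ell)=h_\ell t^\ell+\tfrac\ell4(h_{\ell-2}-h_\ell)t^{\ell-2}+(\text{terms of degree}\le\ell-4).\tag{4.7}$$

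Suppose that $m\le k+1$ and $h_0,\dots,h_{m-1}>0$. Any $2m-1$ distinct translates of $\Phi$ are then independent, by the Vandermonde determinant of their Fourier coefficients. A measure $\sum_{l=1}^mc_l(\delta_{y_l}+\delta_{-y_l})$ with $0<y_l<\pi$ has $S\le2m-2$. By Lemma 4.1(a), every combination of $m$ functions $G(\cdot,\cos y_l)$ has at most $m-1$ sign changes on $[-1,1]$. Passing to limits, the same holds for combinations of $\partial_t^jG(\cdot,t)$, $0\le j<m$, for every $t\in[-1,1]$.

For $U=(u_1,\dots,u_m)$, write
$$D_m(U,t)=\det[\partial_t^{j}G(u_i,t)]_{1\le i\le m,\ 0\le j<m},\qquad\mathcal V(U)=\prod_{i<j}(u_j-u_i).$$
For polynomials $f_0,\dots,f_{m-1}$, identity (3.1) gives
$$\frac1{m!}\int D_m(U,t)\det[f_l(u_i)]\,d\nu^m=\det[(\mathcal Gf_l)^{(j)}(t)].\tag{4.8}$$
For $f_l=u^l$, the right side is $Z_m=\prod_{l<m}l!\,h_l>0$. By (B1), it follows that
$$\frac{D_m(U,t)\,\mathcal V(U)}{m!\,Z_m}\,d\nu^m(U)\tag{4.9}$$
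is a probability measure. It is an analogue, on an interval, of the cyclic Pólya ensembles of [18].

**Step 2: concentration of (4.9).** Put $\beta_m=1-h_m/h_{m-1}$ and $\gamma_m=1-h_{m+1}/h_{m-1}$, with $\gamma_0=0$.

The polynomial $\mathcal V\sum u_i$ is the determinant of monomials with exponents $(0,\dots,m-2,m)$. The polynomial $\mathcal V\sum u_i^2$ is the determinant with exponents $(0,\dots,m-2,m+1)$ minus the one with exponents $(0,\dots,m-3,m-1,m)$; the latter is absent if $m=1$. From (4.7) and (4.8),
$$\mathbb E\sum u_i=m(1-\beta_m)t,$$
$$\mathbb E\sum u_i^2=\Big[\tbinom{m+1}2(1-\gamma_m)-\tbinom m2(1-\gamma_{m-1})\Big]t^2+\frac{(m+1)\gamma_m+m\gamma_{m-1}}4.$$
Taking $t=1$ in the first formula shows that $\beta_m\ge0$. The function $R_m(t)=\mathbb E\sum(u_i-t)^2$ is affine in $t^2$, with
$$R_m(0)=\frac{(m+1)\gamma_m+m\gamma_{m-1}}4,\qquad R_m(1)=2m\beta_m-\frac{2m-1}4\big[(m+1)\gamma_m-m\gamma_{m-1}\big].$$
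If $\beta_m<1$, then $1-\gamma_m=(1-\beta_m)(1-\beta_{m+1})$. The inequality $R_m(1)\ge0$ now reads, for $m=1$ and $m\ge2$ respectively,
$$\beta_2\le\frac{3\beta_1}{1-\beta_1},\qquad(m+1)\beta_{m+1}\le m\beta_{m-1}+\frac{6m+1}{2m-1}\cdot\frac{\beta_m}{1-\beta_m}.\tag{4.10}$$

Let $y_m=\max_{i\le m}\beta_i/(2i-1)$. We claim that, for $m\le k+1$,
$$h_0,\dots,h_m>0,\qquad 1/y_m\ge1/v-12(m-1).$$
This holds for $m=1$. The second inequality implies $y_m\le2v$ and $\beta_m\le1/4$. Suppose the claim holds for some $m\le k$. Since $m(2m-3)+6m+1=(m+1)(2m+1)$, inequality (4.10) gives
$$y_{m+1}\le y_m\Big(1+\frac3{m+1}\cdot\frac{\beta_m}{1-\beta_m}\Big)\le y_m(1+12y_m).$$
Thus $1/y_{m+1}\ge1/y_m-12$. This yields $\beta_{m+1}\le1/4$, hence $h_{m+1}>0$, and the claim follows. In particular, Step 1 applies for all $m\le k+1$.

For $m\le k$, we obtain $\gamma_m\le8mv$, and so $R_m(0)\le4m^2v$. Since $(1-u)^2\le2(1-u)$ on $[-1,1]$, we also have $R_m(1)\le2m\beta_m\le8m^2v$. Hence $R_m(t)\le8m^2v$ on $[-1,1]$.

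Put $\varepsilon=4\sqrt{kv}<1$. By Markov's inequality, the set
$$\Omega=\Big\{U:\sum(u_i-t)^2\le m\varepsilon^2\Big\}$$
has probability at least $1/2$ under (4.9).

**Step 3: the determinants on the diagonal.** From now on, $\tau_m$ and $a_m$ refer to (3.2) for
$$F(s,t)=\int G(u,s)G(u,t)\,d\nu(u).$$
By (3.1),
$$\tau_m(s,t)=\frac1{m!}\int D_m(U,s)D_m(U,t)\,d\nu^m.$$
For $m\le k+1$, both factors are nonzero polynomials in $U$ with the sign of $\mathcal V$. So $\tau_m>0$ on $[-1,1]^2$ for $m\le k+1$, and $a_m>0$ there for $m\le k$.

Let $m\le k$ and $|t|\le1/2$. On $\Omega$ we have $\sum_{i<j}(u_i-u_j)^2\le m^2\varepsilon^2$. The arithmetic–geometric mean inequality then gives $\mathcal V^2\le(2\varepsilon)^{m(m-1)}$. Also,
$$\nu^m(\Omega)\le e^m\Big(\int e^{-(u-t)^2/\varepsilon^2}d\nu(u)\Big)^m\le(C\varepsilon)^m.$$
By the Cauchy–Schwarz inequality,
$$Z_m^2/4\le\tau_m(t,t)\int_\Omega\mathcal V^2\,d\nu^m.$$
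Since $h_l\ge2^{-l}$ and $l!\ge m^le^{-m}$ for $l<m$, we conclude that
$$\tau_m(t,t)\ge m^{m(m-1)}(c/\varepsilon)^{m^2}.\tag{4.11}$$

**Step 4: decay away from the diagonal.** For $m\le k$, define
$$d_m(s,t)=\log\frac{\tau_m(s,s)\tau_m(t,t)}{\tau_m(s,t)^2}=\int_s^t\!\!\int_s^ta_m\ \ge0.\tag{4.12}$$
This is a real analogue of Calabi's diastasis [19]. We claim that there is an absolute $C_1$ such that every interval $I\subset[-\frac12,\frac12]$ of length $\xi=C_1\varepsilon$ satisfies
$$\sum_{j=1}^k\iint_{I^2}a_j\ge k^3.\tag{4.13}$$

Suppose that (4.13) fails. Then $\iint_{I^2}a_m\le2k^2$ for some integer $m\in[k/2,k]$. Since $F>0$ and $\int F(s,t)\,d\nu(s)=1$, we have $\iint_{I^2}F\le\pi\xi$. By averaging, there is a point $(s,t)\in I^2$ at which
$$F\le2\pi/\xi,\qquad\sum_{j\le k}a_j\le2k^3/\xi^2.$$
At this point, (3.2) and the arithmetic–geometric mean inequality give
$$\tau_m=F^m\prod_{j<m}a_j^{m-j}\le\Big(\frac{2\pi}\xi\Big)^m\Big(\frac{32m^2}{\xi^2}\Big)^{\binom m2}\le m^{m(m-1)}(C/\xi)^{m^2}.$$
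On the other hand, $d_m(s,t)\le2k^2\le8m^2$, so (4.11) gives
$$\tau_m(s,t)\ge m^{m(m-1)}(ce^{-4}/\varepsilon)^{m^2}.$$
These bounds are incompatible when $C_1$ is large. This proves (4.13).

Since $a_j>0$, we may add (4.13) over disjoint intervals between $s$ and $t$. This gives
$$\sum_{j=1}^kd_j(s,t)\ge k^3\lfloor|s-t|/\xi\rfloor,\qquad|s|,|t|\le1/2.\tag{4.14}$$

**Step 5: the restriction imposed by the degree.** Let $\Lambda$ be the Fourier multiplier $|\ell|$, that is,
$$\Lambda g(y)=\frac1{8\pi}\int_{-\pi}^\pi\frac{2g(y)-g(y+x)-g(y-x)}{\sin^2(x/2)}\,dx.$$
For $|z|<1$,
$$\Lambda\log|1-ze^{iy}|^2=1-\frac{1-|z|^2}{|1-ze^{iy}|^2}\le1.$$
By the Fejér–Riesz factorization, every positive trigonometric polynomial $f$ therefore satisfies $\Lambda\log f\le\deg f$.

Apply this to $f(x)=\tau_j(\cos x,\cos y)$, whose degree is at most $jn$. Evaluate at $x=y$ and integrate over $y$. The symmetry of $\tau_j$ gives
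$$\iint_{\mathbb T^2}\frac{d_j(\cos x,\cos y)}{\sin^2((x-y)/2)}\,dx\,dy\le16\pi^2jn.$$

Sum over $j\le k$, restrict the nonnegative integrand to $x,y\in[\pi/3,2\pi/3]$, and use (4.14). If $\xi\le1/10$, we get
$$\frac{k^3}\xi\log\frac1\xi\lesssim k^2n,\qquad\text{and hence}\qquad\xi\gtrsim\frac kn\log\frac{2n}k.$$
The last inequality is trivial if $\xi>1/10$. Since $\xi=4C_1\sqrt{kv}$, the proposition follows. ∎

### 4.6 Proofs of the theorems

*Proof of Theorem 4.1.* Existence follows from Proposition 4.1 and Lemma 4.1(b).

Let $\Phi$ be $K$-faithful, and put $k=\lfloor(K-1)/2\rfloor\ge1$. By Lemma 4.1(c), both Lemma 4.2 and Proposition 4.2 apply. They give (4.1) and
$$w(\Phi)^2\gtrsim v(\Phi)\gtrsim W(n,k)^2\sim W(n,K)^2.\qquad∎$$

*Proof of Theorem 4.2.* A measure with $2j+1$ atoms has $S\le2j$, so Proposition 4.2 gives the lower bound. Proposition 4.1, Lemma 4.1(b) and Lemma 4.2 give the upper bound. ∎

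*Proof of Theorem 4.3.* By (4.1) and Parseval's identity, $\sum\hat\Phi(\ell)^2\lesssim w(\Phi)$. At each point, $\tilde\sigma-\sigma$ is therefore sub-Gaussian with parameter $\lesssim V\sqrt{w(\Phi)}$. As in [1, Lemma 4.1], a union bound over $O(n)$ equally spaced points and Bernstein's inequality give $\max|\tilde\sigma-\sigma|\le\kappa$ with probability at least $1-\delta$. We work on this event.

For each $\theta$, the inequalities in step 3 of the algorithm force $\mathrm{Re}(e^{i\theta}\sigma)$ to have at least $N_\theta$ peaks. This function is the spectrum of a real measure with at most $K_0$ atoms. If $K_0\le K$, faithfulness gives $N_\theta\le K_0$. If $K_0>K$, then $\hat K\le K+1\le K_0$.

For the exact count, choose $\theta$ attaining $\mathfrak m$. By (4.1) and the assumption on $\eta$, we have $g_\theta\ge7\mathfrak m/8-\kappa$ at each source. Likewise, $g_\theta\le\mathfrak m/8+\kappa$ at each midpoint between consecutive sources. These two bounds differ by more than $2\kappa$, so $N_\theta\ge K_0$. ∎

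## 5. The multivariate case

Apply Algorithm 1 on each of $q$ lines of the form described in Section 2, and take the largest count. Projection can merge or cancel sources, but it cannot create them. With probability at least $1-q\delta$, the result is therefore at most the number of terms of $f$, for any choice of the vectors $\Delta_j$.

The result equals the number of terms as soon as one line keeps all the sources distinct and satisfies the exact-count conditions of Theorem 4.3. It is pointed out in [1] that a good basis is hard to choose without knowing the signal. With a faithful kernel, a poor basis can only cause an undercount.

## 6. Conclusions

A kernel can exclude spurious peaks for up to $K$ real sources, whatever their positions and sizes. The necessary and sufficient loss of resolution is a factor of order $\sqrt K\log(2n/K)$. The square of the same factor governs the loss in approximation order for kernels that diminish variation up to $2K$.

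We have not optimized the constants or tested the construction numerically. The lower bound uses amplitudes of both signs, and we do not know whether narrower kernels exist when all amplitudes are positive. For complex amplitudes, our guarantee concerns the functions $\mathrm{Re}(e^{i\theta}\sigma)$; we make no claim about the number of peaks of the complex modulus.

## References

1. H. N. Mhaskar, S. Kitimoon, R. G. Raj, *Robust and tractable multidimensional exponential analysis*, arXiv:2404.11004.
2. C. L. Dolph, *A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level*, Proc. IRE 34 (1946).
3. G. Pólya, I. J. Schoenberg, *Remarks on de la Vallée Poussin means and convex conformal maps of the circle*, Pacific J. Math. 8 (1958).
4. L. Fejér, *Über trigonometrische Polynome*, J. Reine Angew. Math. 146 (1916).
5. J. C. Mairhuber, I. J. Schoenberg, R. E. Williamson, *On variation diminishing transformations of the circle*, Rend. Circ. Mat. Palermo 8 (1959).
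6. S. Karlin, *Total Positivity*, Stanford University Press, 1968.
7. S. Ruscheweyh, L. C. Salinas, *On the preservation of periodic monotonicity*, Constr. Approx. 8 (1992).
8. S. Huckemann, K.-R. Kim, A. Munk, F. Rehfeldt, M. Sommerfeld, J. Weickert, C. Wollnik, *The circular SiZer, inferred persistence of shape parameters and application to early stem cell differentiation*, Bernoulli 22 (2016).
9. A. Khare, *Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel*, arXiv:2008.05121.
10. R. C. Jones, L. A. Karlovitz, *Equioscillation under nonuniqueness in the approximation of continuous functions*, J. Approx. Theory 3 (1970).
11. S. Karlin, W. J. Studden, *Tchebycheff Systems*, Interscience, 1966.
12. G. Pólya, *Qualitatives über Wärmeausgleich*, Z. Angew. Math. Mech. 13 (1933).
13. P. Etingof, *On some special cases of Gaiotto's positivity conjecture*, arXiv:2402.17174.
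14. D. L. Donoho, *One-sided inference about functionals of a density*, Ann. Statist. 16 (1988).
15. T. L. Sherman, *Conjugate points and simple zeros for ordinary linear differential equations*, Trans. Amer. Math. Soc. 146 (1969).
16. T. Nishida, *A note on a theorem of Nirenberg*, J. Differential Geom. 12 (1977).
17. H. Helson, D. Sarason, *Past and future*, Math. Scand. 21 (1967).
18. M. Kieburg, S.-H. Li, J. Zhang, P. J. Forrester, *Cyclic Pólya ensembles on the unitary matrices and their spectral statistics*, arXiv:2012.11993.
19. E. Calabi, *Isometric imbedding of complex manifolds*, Ann. of Math. 58 (1953).
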